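\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\usepackage{algorithmic,algorithm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{\bf Regularized Linear Inversion with Randomized Low-Rank Approximation in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

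\begin{abstract}
We study regularized inversion with a randomized low-rank approximation of the forward matrix, when the fidelity or the penalty is not Euclidean. The cost is the number of products with the matrix and its transpose; other operations are not counted. For a Euclidean parameter space and an arbitrary data norm, we prove that $O(k)$ products achieve the operator-norm error bound of the randomized singular value decomposition, with absolute constants and with a Gaussian mean norm in place of the Frobenius norm. A lower bound for the maximum norm shows that this is sharp in the worst case. Suppose that the approximation numbers are at most $j^{-\gamma}$, the canonical source condition holds, the noise level is $\delta$, and $N$ products are taken before the data arrive. Then the minimax error, in the worst case over data norms, is of order $\delta^{1/2}+N^{-\gamma}$ if $\gamma>1/2$, and does not tend to zero if $\gamma<1/2$. For matrices acting from $\ell^p$ to $\ell^q$, we show that fast decay of the approximation numbers can be exploited with a dimension-independent number of products if and only if $p\ge2$ or $q\le2$.
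\end{abstract}

\section{Introduction}

We consider the linear inverse problem
\begin{equation*}
  Ax=b,
\end{equation*}
where the matrix $A\in\R^{n\times m}$ is accessible only through products of $A$ and its transpose $A^*$ with vectors. The data satisfy $\|b-Ax^\dag\|_Y\le\delta$ for an unknown $x^\dag$. The norm $\|\cdot\|_Y$ on $\R^n$ describes the noise, and a norm $\|\cdot\|_X$ on $\R^m$ describes prior knowledge of $x^\dag$.

These norms are often not Euclidean. Impulsive noise calls for an $\ell^1$ fidelity \cite{CJK,HW}, uniform noise for an $\ell^\infty$ fidelity \cite{Clason}, and sparsity for an $\ell^p$ penalty with $p<2$. When many data sets or parameters are to be processed, one would like to replace $A$ once by a low-rank matrix $\tilde A$. In the Euclidean case, the randomized singular value decomposition (RSVD) \cite{HMT} does so with $O(k)$ products and a spectral-norm error of order
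\begin{equation}\label{eqn:hmt}
  \sigma_{k+1}+k^{-1/2}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},
\end{equation}
where $\sigma_j$ are the singular values. The dimensions do not enter, which is essential for discretized problems. Ito and Jin \cite{IJ} built regularized solvers on RSVD, interpreted them through Fenchel duality, and pointed to nonsmooth fidelities as a possible extension. The duality does extend, but it calls for accuracy in the operator norm from $X$ to $Y$, and there even the exact truncated SVD can fail. This raises the question of which norms admit a counterpart of RSVD.

We obtain three main results. First, if $X$ is Euclidean, then every data norm does. Theorem \ref{thm:main} shows that $O(k)$ adaptive products give, with probability at least $0.999$,
\begin{equation}\label{eqn:intro}
  \|A-\tilde A\|_{2\to Y}\le c\min_{\rank B\le k}\big(\|A-B\|_{2\to Y}+k^{-1/2}\,\E\|(A-B)g\|_Y\big),
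\end{equation}
where $g$ is a standard Gaussian vector and $c$ is absolute. Given an upper bound on the minimum, three passes over $A$ suffice at the price of logarithmic factors. Second, for $Y=\ell^\infty$ no algorithm improves the order of \eqref{eqn:intro} in the worst case, so nothing can play the role of power iteration. This determines, in the worst case over data norms, the minimax error of inversion methods that take their products before seeing the data, under the canonical source condition and algebraic decay of any order other than $1/2$ (Corollary \ref{cor:minimax}). Third, we settle the question for $X=\ell^p$ and $Y=\ell^q$ (Corollary \ref{cor:dichotomy}). If $p\ge2$ or $q\le2$, algebraic decay of order above $3/2$ gives dimension-independent convergence. If $p<2<q$, no decay is enough. Throughout we count products only. The algorithms also solve optimization problems on the sketches, whose arithmetic cost we do not bound.

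We now relate these results to earlier work. RSVD has been extended to operators between Hilbert spaces \cite{BT,LW}. That a Gaussian sketch captures the range of $A$ in any data norm is essentially the low $M^*$ estimate \cite{PT}. However, projecting onto that range may cost a factor $\sqrt k$, and the point of \eqref{eqn:intro} is to avoid it. Our construction combines maximal-volume selection \cite{MO} with a weak greedy method \cite{Binev}; greedy methods were combined with sketching in \cite{BN}. The closest approximation results that we know are \cite{NPU,NU}, which compare greedy and determinant-maximizing row selections with optimal subspaces in the uniform norm. They work with the exact kernel, here $AA^*$, which is unavailable in our setting. Probing with stable vectors comes from \cite{Indyk,SW}, and we analyze it by the small-ball argument of \cite{KM}. Recovery through the dual variable appears in \cite{IJ,ZMJ}, and for nonsmooth losses in \cite{LP}. We borrow Gaussian conditioning and change of measure from lower bounds for adaptive products in Euclidean problems \cite{BHSW,SER}; see \cite{DEM,Zhang} for recent developments. It is classical that $\ell^r$ has no short sketch for $r>2$ \cite{BJKS}, and nonadaptive sketches of operator norms are studied in \cite{KMW}. Those bounds do not cover adaptive products, each of which returns a whole vector. For these we use an induction modelled on round elimination \cite{MNSW}.

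Section \ref{sec:prelim} collects the tools, Section \ref{sec:alg} describes the algorithms, Section \ref{sec:error} proves the upper bounds, and Section \ref{sec:lower} proves the lower bounds. We write $\|\cdot\|$ for the Euclidean and spectral norms, $(\cdot,\cdot)$ for the Euclidean pairing, and $\|\cdot\|_F$ and $\|\cdot\|_{S_1}$ for the Frobenius and nuclear norms. The range of $M$ is $\ran(M)$, $P_U$ is the orthogonal projector onto $U$, and $e_i$ are the coordinate vectors. Gaussian matrices have independent $N(0,1)$ entries. The letter $c$ denotes absolute constants, and subscripts such as in $c_\gamma$ show any further dependence.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximation numbers and cost}

An \emph{algorithm with $N$ products} knows the dimensions and the norms. It successively chooses at most $N$ vectors, and for each receives its product with $A$ or with $A^*$. Its choices and output are measurable functions of the earlier answers and of a random seed. A \emph{pass} is a batch of products chosen simultaneously.

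The approximation numbers of $A$ are
\begin{equation*}
  a_j(A)=\min_{\rank B<j}\|A-B\|_{X\to Y}.
\end{equation*}
They coincide with those of $A^*:Y^*\to X^*$, where $X^*,Y^*$ carry the dual norms. Let $\B$ be the unit ball of $Y^*$. For a bounded symmetric set $K\subset\R^m$, put $\rad(K)=\sup_{z\in K}\|z\|$ and $\ell(K)=\E\sup_{z\in K}(g,z)$. Neither increases under an orthogonal projection (for $\ell$, by Jensen's inequality). For $M\in\R^{n\times m}$,
\begin{equation*}
  \|M\|_{2\to Y}=\rad(M^*\B),\qquad
  \ell(M):=\E\|Mg\|_Y=\ell(M^*\B)\le\sqrt{\rank M}\,\|M\|_{2\to Y}.
\end{equation*}
When $X$ is Euclidean, our benchmark is
\begin{equation*}
  \eps_k(A)=\min_{\rank B\le k}\big(\|A-B\|_{2\to Y}+k^{-1/2}\ell(A-B)\big).
\end{equation*}
If $Y$ is Euclidean too, then $\ell(M)\le\|M\|_F$, so $\eps_k(A)$ is at most \eqref{eqn:hmt}.

\begin{lemma}\label{lem:dyadic}
Let $a_j(A)\le j^{-\gamma}$ for all $j$. Then $A=B+\sum_{l\ge0}E_l$, a finite sum with
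\begin{equation*}
 \rank B\le k,\quad \|A-B\|_{X\to Y}\le k^{-\gamma},\quad
 \rank E_l\le3\cdot2^lk,\quad \|E_l\|_{X\to Y}\le2(2^lk)^{-\gamma}.
\end{equation*}
If $X$ is Euclidean and $\gamma>1/2$, then $\eps_k(A)\le c_\gamma k^{-\gamma}$.
\end{lemma}
\begin{proof}
Let $B_l$ be a best approximation of rank at most $2^lk$, and take $B=B_0$ and $E_l=B_{l+1}-B_l$. For the last claim, sum the bounds $\ell(E_l)\le2\sqrt3\,(2^lk)^{1/2-\gamma}$.
\end{proof}

\subsection{Sketching and selection}

We use the following matrix deviation inequality \cite{LMPV}; see also \cite[Section 9.1]{Vershynin}.

\begin{lemma}\label{lem:dev}
There is an absolute $c_0\ge1$ such that for every bounded symmetric $K\subset\R^m$, Gaussian $\Omega\in\R^{m\times s}$ and $u\ge1$, with probability at least $1-2e^{-u^2}$,
\begin{equation*}
  \sup_{z\in K}\big|\|\Omega^*z\|-\sqrt s\,\|z\|\big|\le c_0\big(\ell(K)+u\rad(K)\big).
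\end{equation*}
\end{lemma}

The next lemma is the rectangular maximal-volume principle, cf.\ \cite{MO}.

\begin{lemma}\label{lem:vol}
Every nonempty compact $K\subset\R^s$ contains points $y_1,\dots,y_{2s}$, not necessarily distinct, such that each $y\in K$ equals $\sum_j\beta_jy_j$ for some $\beta\in\R^{2s}$ with $\|\beta\|\le1$.
\end{lemma}
\begin{proof}
We work in the span of $K$, whose dimension $d\le s$ may be assumed positive. Choose the points to maximize the determinant of $\Sigma=\sum_{j=1}^{2s}y_jy_j^*$. For $y_0\in K$, put $\Sigma'=\Sigma+y_0y_0^*$ and $\lambda_j=y_j^*\Sigma'^{-1}y_j$. Then $\sum_{j=0}^{2s}\lambda_j=d$ and $\det(\Sigma'-y_jy_j^*)=(1-\lambda_j)\det\Sigma'$. By maximality, $\lambda_0$ is the smallest $\lambda_j$, so $\lambda_0\le1/2$. The coefficients $\beta_j=y_j^*\Sigma^{-1}y_0$ represent $y_0$, and $\|\beta\|^2=y_0^*\Sigma^{-1}y_0=\lambda_0/(1-\lambda_0)\le1$.
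\end{proof}

We measure how much of a matrix $Z$ lies outside a subspace $U$ by
\begin{equation*}
  \nu_U(Z)=\|(I-P_U)Z\|_{S_1}.
\end{equation*}
This does not increase as $U$ grows, and for a single column $z$ it equals $\dist(z,U)$.

\begin{lemma}\label{lem:nuclear}
For all $Z',Z$ with $m$ rows, $\nu_U([Z',Z])\ge\nu_U(Z')+\nu_{U+\ran(Z')}(Z)$.
\end{lemma}
\begin{proof}
Split $U^\perp$ into $\ran((I-P_U)Z')$ and its orthogonal complement. Then $(I-P_U)[Z',Z]$ is block triangular, and the right-hand side is the nuclear norm of its block diagonal part. That part is the average of the matrix and an orthogonally equivalent one, obtained by changing the signs of the second block row and column.
\end{proof}

\section{Regularized inversion in general norms}\label{sec:alg}

We fix a sufficiently large absolute integer $\kappa\ge(250c_0)^2$ and write $s=\kappa k$. All probing matrices below are independent.

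\subsection{Euclidean parameter space}\label{ssec:alg}

The SVD is not adapted to a general data norm. For $0<\eta<1$, let $A$ have the row $e_1^*$ once, and each of the rows $\eta e_2^*,\dots,\eta e_{k+1}^*$ more than $\eta^{-2}$ times. For $Y=\ell^\infty$ we have $a_2(A)\le\eta$, but the rank-$k$ truncated SVD deletes the first row and has error one.

Instead we seek a subspace $U\subset\ran(A^*)$ that is close to every point of $A^*\B$, since
\begin{equation*}
  \|A-AP_U\|_{2\to Y}=\max_{z\in A^*\B}\dist(z,U).
\end{equation*}
A sketch $A\Omega$ reveals the image of $A^*\B$ under $\Omega^*$. Algorithm \ref{alg:main} first selects points by looking at this image. The selected points may share components that the sketch does not see, so this stage guarantees only an error of order $\sqrt k\,\eps_k(A)$. However, large errors are confined to few directions. Each later phase halves the error bound, and a large error can be located with a small sketch, so the costs form a geometric series.

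\begin{algorithm}[hbt!]
\caption{Low-rank approximation from $\ell^2$ to an arbitrary norm.\label{alg:main}}
\begin{algorithmic}[1]
\STATE Draw a Gaussian $\Omega\in\R^{m\times s}$ and compute $A\Omega$.
\STATE Choose $\psi_1,\dots,\psi_{2s}\in\B$ by applying Lemma \ref{lem:vol} to $(A\Omega)^*\B$.
\STATE Compute an orthonormal basis $Q$ of $U_0=\mathrm{span}\{A^*\psi_j\}$, and compute $AQ$.
\FOR{$l=0,\dots,\lceil\log_4k\rceil$}
\STATE Let $R_l=A(I-QQ^*)$ for the current $Q$, and let $W$ be empty.
\STATE Draw a Gaussian $\Omega_l$ with $\kappa4^l$ columns and compute $S_l=(\kappa4^l)^{-1/2}R_l\Omega_l$.
\FOR{$i=1,\dots,4^l$}
\STATE Choose $\psi\in\B$ maximizing $\|S_l^*\psi\|^2-\|(AW)^*\psi\|^2$, and compute $z=(I-QQ^*)A^*\psi$.
\STATE If $z\ne0$, append $z/\|z\|$ to both $Q$ and $W$, and compute $Az$.
\ENDFOR
\ENDFOR
\STATE Return $\tilde A=(AQ)Q^*$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} makes $O(k)$ passes. If a positive number $\eps\ge\eps_k(A)$ is known, there is a \emph{three-pass variant}. Let $L=\lceil\log_2(8\kappa k)\rceil$, and let $G_0,\dots,G_{L-1}$ be Gaussian matrices with $\kappa^2L^2k$ rows and $m$ columns, divided by $\kappa L\sqrt k$. The first pass computes $A\Omega$ and all $AG_l^*$. Start with the matrix $\Psi=[\psi_1,\dots,\psi_{2s}]$ of Step 2. For $l=0,\dots,L-1$, write $U_l=\ran(A^*\Psi)$ for the current $\Psi$, and append to $\Psi$ a maximizer of
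\begin{equation}\label{eqn:batch}
  \nu_{G_lU_l}(G_lA^*\Phi)-50(l+1)\eps t
\end{equation}
over all $t\ge0$ and all matrices $\Phi$ with $t$ columns in $\B$. This uses only $G_lA^*$, which is known. The second pass computes $A^*\Psi$ and hence an orthonormal basis $Q$ of the final space $U_L$. The third computes $AQ$, and $\tilde A=(AQ)Q^*$.

\subsection{Stable probing}\label{ssec:stable}

Let $X=\ell^p$ with $2\le p\le\infty$, let $r\in[1,2]$ be the conjugate exponent, and let $Y$ be arbitrary. Let $\zeta$ be a random variable with characteristic function $e^{-|t|^r}$, and let $\omega\in\R^m$ consist of independent copies of $\zeta$. Then $(v,\omega)$ is distributed as $\|v\|_{X^*}\zeta$.

We compute $A\omega_1,\dots,A\omega_s$ for independent copies of $\omega$. By the Kadec--Snobar theorem \cite{Woj}, there is a projection $P$ onto their span with $\|P\|_{Y\to Y}\le\sqrt s$. We return
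\begin{equation}\label{eqn:stable}
  \tilde A=PA,
\end{equation}
which takes at most $s$ further products with $A^*$. If instead $Y=\ell^q$ with $1\le q\le2$ and $X$ is arbitrary, we apply this method to $A^*$ and transpose the result.

\subsection{Dual interpretation}

Let $f:\R^n\to\R$ be a convex fidelity, for example $f(y)=\|y-b\|_Y$, and let $\tilde A=AP_U$. For $\alpha>0$, let $x_\alpha$ minimize
\begin{equation*}
  f(Ax)+\tfrac\alpha2\|x\|^2,
\end{equation*}
and let $\hat x_\alpha$ be the minimizer with $\tilde A$ in place of $A$. By Fenchel duality, there are dual solutions $\xi,\tilde\xi$ with
\begin{equation*}
  \alpha x_\alpha=A^*\xi,\quad-\xi\in\partial f(Ax_\alpha),\qquad
  \alpha\hat x_\alpha=\tilde A^*\tilde\xi,\quad-\tilde\xi\in\partial f(\tilde A\hat x_\alpha).
\end{equation*}
Following \cite{IJ}, put $\tilde x_\alpha=\alpha^{-1}A^*\tilde\xi$. Once $\tilde A$ is known, $\hat x_\alpha$ costs no product and $\tilde x_\alpha$ costs one. Together they give a computable bound of hypercircle type.

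\begin{prop}\label{prop:dual}
We have $\|\hat x_\alpha-x_\alpha\|^2+\|\tilde x_\alpha-x_\alpha\|^2\le\|\tilde x_\alpha-\hat x_\alpha\|^2$. If $f$ is $1$-Lipschitz for $\|\cdot\|_Y$, then $\|\tilde x_\alpha-\hat x_\alpha\|\le\alpha^{-1}\|A-\tilde A\|_{2\to Y}$.
\end{prop}
\begin{proof}
Since $\hat x_\alpha\in U$, we have $\tilde A\hat x_\alpha=A\hat x_\alpha$. Monotonicity of $\partial f$ gives
\begin{equation*}
  0\le(\tilde\xi-\xi,A(x_\alpha-\hat x_\alpha))=\alpha(\tilde x_\alpha-x_\alpha,x_\alpha-\hat x_\alpha),
\end{equation*}
which is the first claim. The second follows from $\alpha(\tilde x_\alpha-\hat x_\alpha)=(A-\tilde A)^*\tilde\xi$ and $\tilde\xi\in\B$.
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Euclidean parameter space}

Here $X$ is Euclidean and $Y$ is arbitrary. Fix $\eps\ge\eps_k(A)$, let $B$ attain $\eps_k(A)$, and put $V=\ran(B^*)$ and $E=A(I-P_V)=(A-B)(I-P_V)$. Then
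\begin{equation}\label{eqn:split}
  A^*\B\subset V+E^*\B,\qquad\dim V\le k,\qquad\rad(E^*\B)\le\eps,\qquad\ell(E^*\B)\le\sqrt k\,\eps.
\end{equation}
We first describe what remains after the first stage.

\begin{lemma}\label{lem:first}
Let $\tau=4\sqrt{2\kappa k}\,\eps$. With probability at least $1-4e^{-9}$, the matrix $R_0=A(I-P_{U_0})$ satisfies $\|R_0\|_{2\to Y}\le2\tau$ and $\ell(R_0)\le2\tau$, and for every $t$ and every matrix $Z$ with $t$ columns in $A^*\B$,
\begin{equation}\label{eqn:first}
  \nu_{U_0}(Z)\le4\eps t+\tau\sqrt t.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:dev} with $u=3$ to the unit ball of $V$ and to $E^*\B$. With the stated probability,
\begin{equation*}
  \|\Omega^*v\|\ge\tfrac12\sqrt s\,\|v\|\quad(v\in V),\qquad
  \|\Omega^*e\|\le\tfrac32\sqrt s\,\eps\quad(e\in E^*\B).
\end{equation*}
Let $H:\R^s\to V$ be the pseudoinverse of $\Omega^*|_V$, so that $\|H\|\le2/\sqrt s$. The map $M=I-H\Omega^*$ vanishes on $V$. By \eqref{eqn:split}, the set $F=MA^*\B$ lies in $E^*\B+\{v\in V:\|v\|\le3\eps\}$. Hence $\rad(F)\le4\eps\le\tau$ and $\ell(F)\le4\sqrt k\,\eps\le\tau$. With $z_j=A^*\psi_j$, the matrix $T=[Mz_1,\dots,Mz_{2s}]$ satisfies $\|T\|_F\le\tau$.

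For $z\in A^*\B$, Lemma \ref{lem:vol} gives $\beta$ with $\|\beta\|\le1$ and $\Omega^*(z-\sum_j\beta_jz_j)=0$. Since $M$ fixes the kernel of $\Omega^*$, we have $z-\sum_j\beta_jz_j=Mz-T\beta$, and so
\begin{equation*}
  (I-P_{U_0})z=(I-P_{U_0})(Mz-T\beta).
\end{equation*}
The ellipsoid $\{T\beta:\|\beta\|\le1\}$ has $\rad$ and $\ell$ at most $\|T\|_F$, which proves the bounds on $R_0$. Applying the identity to each column of $Z$ gives $\nu_{U_0}(Z)\le\|MZ\|_{S_1}+\|TC\|_{S_1}$ with $\|C\|_F\le\sqrt t$. Finally, $\|MZ\|_{S_1}\le4\eps t$ and $\|TC\|_{S_1}\le\|T\|_F\|C\|_F$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be Euclidean. For every norm $Y$, matrix $A$ and integer $k\ge1$, Algorithm \ref{alg:main} uses at most $ck$ products and returns $\tilde A=AP_U$ with $U\subset\ran(A^*)$ and $\dim U\le ck$. With probability at least $0.999$,
\begin{equation*}
  \|A-\tilde A\|_{2\to Y}+k^{-1/2}\ell(A-\tilde A)\le c\,\eps_k(A).
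\end{equation*}
\end{theorem}
\begin{proof}
Let $J=\lceil\log_4k\rceil$, so that $k\le4^J<4k$. The number of products is at most $5s+(\kappa+2)\sum_{l\le J}4^l\le ck$, and this also bounds $\dim U$. Take $\eps=\eps_k(A)$ and assume the event of Lemma \ref{lem:first}. Put $R_{J+1}=A-\tilde A$ and $\tau_l=2^{-l}\tau$. Then $\ell(R_l)\le2\tau$ for all $l$, and $4\eps\le\tau_l$ for $l\le J$. We show by induction that
\begin{equation}\label{eqn:induct}
  \|R_l\|_{2\to Y}\le6\tau_l,\qquad l=0,\dots,J+1.
\end{equation}
The case $l=0$ is in Lemma \ref{lem:first}. Suppose that \eqref{eqn:induct} holds for some $l\le J$.

Since $\Omega_l$ is independent of $R_l$, we may apply Lemma \ref{lem:dev} to $R_l^*\B$ with $u=3\cdot2^l$. Except with conditional probability $2e^{-9\cdot4^l}$, all $\psi\in\B$ satisfy
\begin{equation*}
  \big|\|S_l^*\psi\|-\|R_l^*\psi\|\big|\le\frac{c_0(2\tau+18\tau)}{\sqrt\kappa\,2^l}\le\frac{\tau_l}7,
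  \quad\text{and hence}\quad
  \big|\|S_l^*\psi\|^2-\|R_l^*\psi\|^2\big|\le2\tau_l^2.
\end{equation*}
At every moment of phase $l$,
\begin{equation*}
  \dist(A^*\psi,\ran(Q))^2=\|R_l^*\psi\|^2-\|(AW)^*\psi\|^2.
\end{equation*}
The last term is known exactly. So although $W$ depends on $\Omega_l$, the maximized function is always within $2\tau_l^2$ of this squared distance. Let $d_i=\|z\|$ in the $i$th inner step. Just before that step, we therefore have
\begin{equation}\label{eqn:weak}
  \|A(I-QQ^*)\|_{2\to Y}^2\le d_i^2+4\tau_l^2.
\end{equation}
Let $Z$ contain the $4^l$ vectors $A^*\psi$ chosen in the phase. Repeated use of Lemma \ref{lem:nuclear}, followed by \eqref{eqn:first}, gives
\begin{equation*}
  \sum_id_i\le\nu_{U_0}(Z)\le4^l(4\eps+\tau_l)\le4^l\cdot2\tau_l.
\end{equation*}
Thus some $d_i$ is at most $2\tau_l$. The left-hand side of \eqref{eqn:weak} does not increase as $Q$ grows, so $\|R_{l+1}\|_{2\to Y}\le\sqrt8\,\tau_l\le6\tau_{l+1}$. This proves \eqref{eqn:induct}.

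Consequently $\|A-\tilde A\|_{2\to Y}\le3\tau/\sqrt k$ and $\ell(A-\tilde A)\le2\tau$. The total failure probability is at most $4e^{-9}+2\sum_le^{-9\cdot4^l}<10^{-3}$.
\end{proof}

\begin{remark}\label{rmk:linf}
For $Y=\ell^\infty$ we have $\ell(M)\le\sqrt{2\log(2n)}\,\|M\|_{2\to\infty}$. Hence $O(k+\log n)$ products give the error $c\,a_{k+1}(A)$. In any norm, replacing $\tilde A$ by its best approximation of rank at most $k$ costs no product and preserves \eqref{eqn:intro} up to a constant. By transposition, the theorem also covers an arbitrary $X$ with a Euclidean $Y$.
\end{remark}

\begin{remark}
The rank can be chosen on the fly. Run Algorithm \ref{alg:main} for $k=1,2,4,\dots$, and each time compute $\hat\eps=2s^{-1/2}\|(A-\tilde A)\Omega'\|_{2\to Y}$ with a fresh Gaussian $\Omega'\in\R^{m\times s}$. Stop when $\hat\eps$ is at most a tolerance $\epsilon$. Lemma \ref{lem:dev}, applied to a longest pair $\pm z$ in $(A-\tilde A)^*\B$, shows that $\hat\eps$ underestimates the error with probability at most $2e^{-9k}$. Applied to the whole set, it shows that $\hat\eps\le c\,\eps_k(A)$ with probability at least $0.998$. So with probability at least $0.99$, the tolerance is met with $O(k_*)$ products, where $k_*=\min\{k:c\,\eps_k(A)\le\epsilon\}$.
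\end{remark}

Next we analyze the variant with few passes.

\begin{theorem}\label{thm:three}
Let $X$ be Euclidean, $Y$ arbitrary, and $\eps\ge\eps_k(A)$ a given positive number. The three-pass variant uses at most $ck\log^3(2k)$ products, and $\|A-\tilde A\|_{2\to Y}\le c\log(2k)\,\eps$, with probability at least $0.999$.
\end{theorem}
\begin{proof}
The first term of \eqref{eqn:batch} is $O(\sqrt t)$ for fixed $G_l$, so a maximizer exists. Put $h_l=8\kappa k\eps2^{-l}$ and $\eta=1/(50L)$. We show by induction that round $l$ appends at most $\kappa k2^{-l-2}$ columns, and that
\begin{equation}\label{eqn:inv}
  \nu_{U_l}(Z)\le(50l+5)\eps t+h_l
\end{equation}
for all $Z$ with $t$ columns in $A^*\B$. For $l=0$, \eqref{eqn:inv} follows from \eqref{eqn:first} and $\tau\sqrt t\le\eps t+\tau^2/(4\eps)$.

At the start of round $l<L$, the space $U_l+V$ has dimension at most $3\kappa k$ and is independent of $G_l$. Apply Lemma \ref{lem:dev} with $u=3\sqrt L\le3\sqrt{\kappa k}$. Except with probability $4e^{-9L}$, the map $G_l$ preserves norms on $U_l+V$ within factors $1\pm\eta$, and $\|G_le\|\le2\eps$ on $E^*\B$. Then $\dist(G_lv,G_lU_l)$ is within factors $1\pm\eta$ of $\dist(v,U_l)$ for all $v\in V$. By the min-max formula for singular values, the same relation holds between $\tilde\nu(Z):=\nu_{G_lU_l}(G_lZ)$ and $\nu_{U_l}(Z)$ when the columns of $Z$ lie in $V$. For columns in $A^*\B$, \eqref{eqn:split} and \eqref{eqn:inv} now give
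\begin{equation}\label{eqn:compare}
  |\tilde\nu(Z)-\nu_{U_l}(Z)|\le\eta\,\nu_{U_l}(Z)+4\eps t\le5\eps t+\eta h_l.
\end{equation}

Let $\Phi'$ be the maximizer, with $t'$ columns, and let $Z'=A^*\Phi'$. Comparison with the empty matrix gives $40\eps t'\le(1+\eta)h_l$, so $t'\le\kappa k2^{-l-2}$. Comparison with $[Z',Z]$ gives $\tilde\nu([Z',Z])-\tilde\nu(Z')\le50(l+1)\eps t$. By Lemma \ref{lem:nuclear} and \eqref{eqn:compare},
\begin{equation*}
  \nu_{U_{l+1}}(Z)\le50(l+1)\eps t+5\eps(t+2t')+2\eta h_l\le(50(l+1)+5)\eps t+h_l/2.
\end{equation*}
This completes the induction. Taking $l=L$ and $t=1$ gives the error bound $(50L+6)\eps$. The first pass uses $s+\kappa^2L^3k$ products, and each other pass at most $3\kappa k$. The failure probability is at most $4e^{-9}+4Le^{-9L}<10^{-3}$.
\end{proof}

\subsection{Stable probing}

\begin{theorem}\label{thm:stable}
Suppose that $X=\ell^p$ with $p\ge2$, or that $Y=\ell^q$ with $q\le2$, the other norm being arbitrary. Let $\gamma\ge\beta>3/2$ and $a_j(A)\le j^{-\gamma}$ for all $j$. The method of Section \ref{ssec:stable} uses two passes and at most $2\kappa k$ products, and with probability at least $0.9$,
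\begin{equation*}
  \|A-\tilde A\|_{X\to Y}\le Ck^{\beta-\gamma}.
\end{equation*}
Here $C$ depends only on $\beta$, $\gamma$ and the exponent $p$ or $q$.
\end{theorem}
\begin{proof}
It suffices to treat $X=\ell^p$. Put $\theta=1/(\beta-\frac12)$, so that $\theta<1$ and $\gamma\theta>1$. Take $B$ and $E_l$ from Lemma \ref{lem:dyadic}. By Auerbach's lemma \cite{Woj} and the Hahn--Banach theorem, $E_l$ is a sum of $\rank E_l$ terms $yv^*$ with $\|y\|_Y=1$ and $\|v\|_{X^*}\le\|E_l\|_{X\to Y}$. Hence
\begin{equation*}
  \E\|(A-B)\omega\|_Y^\theta\le\E|\zeta|^\theta\sum_l(\rank E_l)\|E_l\|_{X\to Y}^\theta\le Ck^{1-\gamma\theta}.
\end{equation*}
By Markov's inequality, there is $h=Ck^{1/\theta-\gamma}$ with $\PP(\|(A-B)\omega\|_Y>h)\le0.01$. So with probability at least $0.96$, at most $s/4$ indices $j$ have $\|(A-B)\omega_j\|_Y>h$.

Let $\zeta_0>0$ be the median of $|\zeta|$. The sets $\{\omega:|(v,\omega)|\ge\zeta_0\|v\|_{X^*}\}$, for $0\ne v\in\ran(B^*)$, have probability $1/2$. They are unions of two half-spaces with normals in a space of dimension at most $k$, so their VC dimension is at most $ck$. The expected maximal deviation of their empirical frequencies is therefore at most $c\sqrt{k/s}$ \cite[Section 8.3]{Vershynin}. Since $\kappa$ is large, with probability at least $0.99$ each of them contains at least $s/3$ of the $\omega_j$.

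Assume both events. For $\psi\in\B$, the vector $\phi=(I-P)^*\psi$ annihilates every $A\omega_j$, and $\|\phi\|_{Y^*}\le1+\sqrt s$. Since $s/3>s/4$, there is an index $j$ with
\begin{equation*}
  \zeta_0\|B^*\phi\|_{X^*}\le|(\phi,B\omega_j)|=|(\phi,(A-B)\omega_j)|\le h\|\phi\|_{Y^*}.
\end{equation*}
By \eqref{eqn:stable}, $\|(A-\tilde A)^*\psi\|_{X^*}=\|A^*\phi\|_{X^*}\le(h/\zeta_0+k^{-\gamma})(1+\sqrt s)\le Ck^{\beta-\gamma}$.
\end{proof}

\subsection{Tikhonov regularization}

The next lemma is the exact penalization argument of \cite{BO} with a perturbed operator. It converts each of the preceding bounds into a bound on the Bregman distance.

\begin{lemma}\label{lem:bregman}
Let $\Theta:\R^m\to\R$ be convex, $A^*w\in\partial\Theta(x^\dag)$, $\alpha\|w\|_{Y^*}\le1$ and $\|A-\tilde A\|_{X\to Y}\le\epsilon$. Every minimizer $x$ of $\|\tilde Ax-b\|_Y+\alpha\Theta(x)$ satisfies
\begin{equation*}
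  \Theta(x)-\Theta(x^\dag)-(A^*w,x-x^\dag)\le\alpha^{-1}\big(2\delta+\epsilon(\|x\|_X+\|x^\dag\|_X)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Minimality gives $\alpha(\Theta(x)-\Theta(x^\dag))\le\delta+\epsilon\|x^\dag\|_X-\|\tilde Ax-b\|_Y$. Add the inequality $\alpha|(w,A(x-x^\dag))|\le\|\tilde Ax-b\|_Y+\epsilon\|x\|_X+\delta$.
\end{proof}

For the quadratic penalty, the form $\tilde A=AP_U$ gives a better dependence on the operator error.

\begin{theorem}\label{thm:tikh}
Let $X$ be Euclidean, $Y$ arbitrary, $f(y)=\|y-b\|_Y$, and let $\tilde A$ come from Algorithm \ref{alg:main}. With probability at least $0.999$, simultaneously for all $x^\dag=A^*w$, all $b$ and $\delta$ with $\|b-Ax^\dag\|_Y\le\delta$, and all $\alpha>0$ with $\alpha\|w\|_{Y^*}\le1$,
\begin{equation*}
  \max\big(\|\hat x_\alpha-x^\dag\|,\|\tilde x_\alpha-x^\dag\|\big)\le2(\delta/\alpha)^{1/2}+c\,\alpha^{-1}\eps_k(A).
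\end{equation*}
\end{theorem}
\begin{proof}
Lemma \ref{lem:bregman}, with the exact operator and $\Theta=\frac12\|\cdot\|^2$, gives $\|x_\alpha-x^\dag\|\le2(\delta/\alpha)^{1/2}$. Combine this with Proposition \ref{prop:dual} and Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
An operator accuracy $O(\delta^{1/2})$ thus preserves the rate $O(\delta^{1/2})$ in every data norm. This agrees with the theory of projection methods in Hilbert spaces \cite{PV}, and is less demanding than the accuracy $O(\delta)$ used in \cite{IJ}.
\end{remark}

\section{Lower bounds and discussions}\label{sec:lower}

\subsection{Euclidean parameter space}

Let $X=\ell^2$ and $Y=\ell^\infty$. We hide one long row among exponentially many short ones. For $N\ge1$ and $\mu\ge12$, let
\begin{equation}\label{eqn:spike}
  m=\lceil c_1\mu^2N\rceil,\qquad n=\lceil e^m\rceil,\qquad A=(3\sqrt m)^{-1}(G+\mu e_iu^*),
\end{equation}
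where $c_1$ is a large absolute constant. Here $G\in\R^{n\times m}$ and $u\in\R^m$ are Gaussian, $i$ is uniform on $\{1,\dots,n\}$, and the three are independent.

\begin{lemma}\label{lem:spike}
Run a deterministic algorithm with $N$ products on \eqref{eqn:spike}. Let $S\subset\R^m$ be spanned by the vectors submitted to $A$ and the answers returned by $A^*$. With probability at least $0.9$,
\begin{equation}\label{eqn:event}
  a_1(A)\le2\mu,\qquad a_2(A)\le1,\qquad\dist(A^*e_i,S)\ge\mu/12.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that there are exactly $N$ queries, that the queries $x_t$ to $A$ are orthonormal, and that so are the queries $\psi_t$ to $A^*$. This can only enlarge $S$. Let $\Pi_t$ and $\Pi_t'$ project onto the orthogonal complements of the earlier $x$'s and $\psi$'s, respectively. The new part of answer $t$ is
\begin{equation*}
  o_t=\Pi_t'Gx_t+\mu(u,x_t)\Pi_t'e_i\qquad\text{or}\qquad o_t=\Pi_tG^*\psi_t+\mu(\psi_t,e_i)\Pi_tu.
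\end{equation*}
These observations read mutually orthogonal components of the matrix. So, given $(i,u)$ and the past, the first term is standard Gaussian on the range of the projector, and the second is the mean. The queries and $S$ are functions of $o=(o_1,\dots,o_N)$.

Let $\PP$ be the law of $(i,u,o)$. We define three other laws by changing only the means. Under $\PP_0$ all means are zero. Under $\PP_1$ the means of the adjoint queries are zero. Under $\PP_2$ the mean of an adjoint query is set to zero if $|(\psi_t,e_i)|>n^{-1/4}$. Let $\mathcal H$ be the event that this inequality holds for some adjoint query.

Under $\PP_0$, $i$ is independent of $o$, so $\PP_0(\mathcal H)\le Nn^{-1/2}\le e^{-m/4}$. Under $\PP_1$, the observations depend on $u$ only through the numbers $(u,x_t)$. By induction, given $i$, the past observations and the past numbers, the component of $u$ orthogonal to the past $x$'s is standard Gaussian. In particular, each new $(u,x_t)$ is standard normal. The chain rule for relative entropy gives
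\begin{equation*}
  \KL(\PP_1\|\PP_0)\le\tfrac12N\mu^2,\qquad\KL(\PP_1\|\PP_2)\le\tfrac12N\mu^2mn^{-1/2}\le m^2e^{-m/2}.
\end{equation*}
By data processing, $\PP_1(\mathcal H)\log(1/\PP_0(\mathcal H))\le\KL(\PP_1\|\PP_0)+\log2$. Thus $\PP_1(\mathcal H)\le0.01$ for large $c_1$. Moreover, $S$ contains all $x_t$ and has dimension at most $N$. So under $\PP_1$, $\dist(u,S)^2$ is conditionally chi-squared with at least $m-N$ degrees of freedom. Hence the event $\mathcal G=\mathcal H^c\cap\{\dist(u,S)\ge\sqrt m/2\}$ has $\PP_1(\mathcal G)\ge0.98$.

The laws $\PP$ and $\PP_2$ agree on $\mathcal H^c$, so Pinsker's inequality gives $\PP(\mathcal G)=\PP_2(\mathcal G)\ge0.97$. By Gaussian concentration, $u$ and all rows of $G$ have norm at most $3\sqrt m$, except with probability $(n+1)e^{-2m}\le0.01$. On these events, $a_1(A)\le\mu+1$, $a_2(A)\le1$ and $\dist(A^*e_i,S)\ge\mu/6-1\ge\mu/12$.
\end{proof}

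\begin{theorem}\label{thm:lower}
Let $N\ge1$, $\mu\ge12$, and let $m,n$ be as in \eqref{eqn:spike}. Consider any randomized algorithm that makes $N$ products, is then given $i$ and $b=AA^*e_i$, and returns $\hat x$. There are an index $i$ and a matrix $A:\ell^2\to\ell^\infty$ of size $n\times m$, with $a_1(A)\le2\mu$ and $a_2(A)\le1$, such that
\begin{equation*}
  \PP\big(\|\hat x-A^*e_i\|\ge\mu/12\big)\ge0.45.
\end{equation*}
Likewise, any algorithm with $N$ products that returns a matrix $\tilde A$ has $\|A-\tilde A\|_{2\to\infty}\ge\mu/12$ with probability at least $0.45$ for some such $A$.
\end{theorem}
\begin{proof}
Fix the seed and draw $A$ from \eqref{eqn:spike}. Given $i$, the columns of $A$ are independent, identically distributed, centered Gaussian vectors. So its law is invariant under orthogonal transformations from the right. Conditioning on the answers amounts to conditioning on the observed linear constraints. These are preserved by $A\mapsto AO$, where $O=2P_S-I$. Hence the conditional law of $A$ is invariant under this reflection.

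The reflection preserves $b$, the output $\hat x$ and the event \eqref{eqn:event}, and it moves $A^*e_i$ by $2\dist(A^*e_i,S)$. On that event, the error is therefore at least $\mu/12$ for at least one of $A$ and $AO$. So \eqref{eqn:event} and such an error occur together with probability at least $0.45$. Averaging over the seed gives a fixed pair $(A,i)$ as claimed. For the last assertion, take $\hat x=\tilde A^*e_i$.
\end{proof}

\begin{remark}
These matrices have $\eps_N(A)\le1+\sqrt{m/N}\le c\mu$ and $a_2(A)\le1$, with $\mu$ arbitrarily large. Thus the Gaussian term in \eqref{eqn:intro} has the right worst-case order, however many passes are allowed. Since $\log n\le c\mu^2N$, the term $\log n$ in Remark \ref{rmk:linf} is necessary as well.
\end{remark}

We can now determine the minimax error. Consider methods that make $N$ products, then receive $b$, and return an estimate of $x^\dag$. Let $\mathcal E_\gamma(N,\delta)$ be the infimum of all $\epsilon$ with the following property: for all dimensions and all norms $Y$, some such method has Euclidean error at most $\epsilon$ with probability at least $2/3$ whenever $A:\ell^2\to Y$ and
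\begin{equation*}
  a_j(A)\le j^{-\gamma}\ \ (j\ge1),\qquad x^\dag\in A^*\B,\qquad\|b-Ax^\dag\|_Y\le\delta.
\end{equation*}

\begin{corollary}\label{cor:minimax}
Let $N\ge1$ and $0\le\delta\le1$. If $\gamma>1/2$, then
\begin{equation*}
  c_\gamma^{-1}(\delta^{1/2}+N^{-\gamma})\le\mathcal E_\gamma(N,\delta)\le c_\gamma(\delta^{1/2}+N^{-\gamma}).
\end{equation*}
If $0<\gamma<1/2$, then $1/24\le\mathcal E_\gamma(N,\delta)\le1$.
\end{corollary}
\begin{proof}
The zero estimate has error at most one, which also handles bounded $N$. For larger $N$ and $\gamma>1/2$, use $\hat x_\alpha$ with $\alpha=1$ and $k$ proportional to $N$, and apply Theorem \ref{thm:tikh} and Lemma \ref{lem:dyadic}.

The scalar problems $A=\delta^{1/2}$, $x^\dag=\pm\delta^{1/2}$, $b=0$ give the lower bound $\delta^{1/2}$. The matrices of Theorem \ref{thm:lower} have rank at most $m$, so they become admissible after multiplication by $\min(m^{-\gamma},1/(2\mu))$. Hence
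\begin{equation*}
  \mathcal E_\gamma(N,\delta)\ge\tfrac1{12}\min\big(\mu\lceil c_1\mu^2N\rceil^{-\gamma},\tfrac12\big).
\end{equation*}
Take $\mu=12$ if $\gamma>1/2$, and let $\mu\to\infty$ if $\gamma<1/2$.
\end{proof}

\subsection{Two non-Euclidean norms}

Let $1\le p<2<q\le\infty$, and let $p'$ be conjugate to $p$. In both $\ell^{p'}$ and $\ell^q$, a dense random vector of tiny norm can respond to a fixed probe far more strongly than a random coordinate vector. We use this to build a tiny perturbation of rank two that wastes one product, and then iterate.

\begin{lemma}\label{lem:mask}
For all $\eta>0$ and integers $t\ge0$, there is a random square matrix $A_t=\sigma e_ie_j^*+E_t$, with a random position $(i,j)$ and a uniform sign $\sigma$, such that
\begin{equation*}
  \rank E_t\le2t,\qquad\E\|E_t\|_{p\to q}\le t\eta,
\end{equation*}
and the following holds. No algorithm that makes $t$ products with $A_t$, and is then given $(i,j)$, finds $\sigma$ with probability above $\frac12+t\eta$.
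\end{lemma}
\begin{proof}
For $t=0$, take the $1\times1$ matrix $\sigma$. Suppose that $A_t$ is constructed and has size $d$. For a large integer $M$, let $J_1$ and $J_2$ each embed $\R^d$ as a uniformly chosen one of the $M$ coordinate blocks of $\R^{Md}$. Let $g_1,g_2\in\R^d$ and $h_1,h_2\in\R^{Md}$ be Gaussian. All these choices are independent of each other and of the earlier ones. With $r=\min(p',q,4)>2$, define
\begin{equation*}
  A_{t+1}=J_1A_tJ_2^*+\lambda J_1g_1h_2^*+\lambda h_1(J_2g_2)^*,\qquad\lambda=\frac{\eta}{8(Md^2)^{1/r}}.
\end{equation*}
We have $\|uv^*\|_{p\to q}\le\|u\|_r\|v\|_r$, and $\E\|g\|_r\le2D^{1/r}$ for a Gaussian $g\in\R^D$. So the two new terms together have expected norm at most $\eta$. This proves the bounds on $E_{t+1}$.

Consider an algorithm with $t+1$ products, and fix its seed. The construction treats rows and columns alike, so we may assume that its first product is $A_{t+1}x$ with $\|x\|=1$. Put
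\begin{equation*}
  \Xi=(J_1,J_2,h_1,h_2,g_2),\qquad y=A_tJ_2^*x+\lambda(h_2,x)g_1.
\end{equation*}
Almost surely $(h_2,x)\ne0$, and eliminating $g_1$ gives the exact identity
\begin{equation}\label{eqn:elim}
  A_{t+1}=J_1A_tJ_2^*\Big(I-\frac{xh_2^*}{(h_2,x)}\Big)+\frac{J_1yh_2^*}{(h_2,x)}+\lambda h_1(J_2g_2)^*.
\end{equation}
The first term annihilates $x$. Thus, given $(\Xi,y)$, the first answer requires no access to $A_t$, and each later answer requires one product with $A_t$ or $A_t^*$. The distinguished position in $A_{t+1}$ is determined by $\Xi$ and the position in $A_t$.

Now replace $y$ by $y'=\lambda(h_2,x)g_1$. Given all variables except $g_1$, these two vectors are Gaussian and differ only in their means. The replacement therefore changes the joint law with those variables, in total variation, by at most
\begin{equation*}
  \E\min\Big(1,\ \frac1{\lambda\sqrt M}\cdot\|A_t\|\cdot\sqrt M\|J_2^*x\|\cdot|(h_2,x)|^{-1}\Big).
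\end{equation*}
The laws of $\|A_t\|$ and $(h_2,x)$ do not depend on $M$ or $x$, and $\E[M\|J_2^*x\|^2]=1$. Since $r>2$, we have $\lambda\sqrt M\to\infty$ as $M\to\infty$. So we can fix $M$ such that this expectation is at most $\eta$ for all unit vectors $x$.

The pair $(\Xi,y')$ is independent of $A_t$, its sign and its position. An algorithm for $A_t$ can therefore sample this pair itself and simulate the given algorithm through \eqref{eqn:elim}, using $t$ products. By induction it succeeds with probability at most $\frac12+t\eta$. The given algorithm succeeds with probability at most $\eta$ more.
\end{proof}

\begin{theorem}\label{thm:impossible}
Let $1\le p<2<q\le\infty$, and let $1=\rho_1\ge\rho_2\ge\cdots$ be any positive sequence. For every $N$ there is a dimension $d$ with the following property. For every randomized algorithm with $N$ products and output $\tilde A$, some $d\times d$ matrix $A:\ell^p\to\ell^q$ with $a_l(A)\le\rho_l$ for all $l$ satisfies
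\begin{equation*}
  \PP\big(\|A-\tilde A\|_{p\to q}\ge1/4\big)\ge0.45.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\rho=\min(\rho_{2N+1},\frac12)$. Apply Lemma \ref{lem:mask} with $t=N$ and $N\eta\le\rho/100$, and take $A=A_N/2$. With probability at least $0.99$ we have $\|E_N\|_{p\to q}\le\rho$. Then $a_1(A)\le1$, $a_2(A)\le\rho$ and $\rank A\le2N+1$, so $A$ is admissible. Also $\sigma A_{ij}\ge1/4$, so an error below $1/4$ forces $\tilde A_{ij}$ to have sign $\sigma$. By the lemma, this sign is correct with probability at most $0.505$. Hence $A$ is admissible and the error is at least $1/4$ with probability at least $0.485$. Averaging gives a fixed matrix.
\end{proof}

Call $(p,q)$ \emph{tractable} if there is a positive sequence $1=\rho_1\ge\rho_2\ge\cdots$ with the following property. For every $\epsilon>0$, a number of products independent of $m$ and $n$ suffices to approximate each $A:\ell^p\to\ell^q$ with $a_l(A)\le\rho_l$ within $\epsilon$ in operator norm, with probability at least $2/3$. Theorems \ref{thm:stable} and \ref{thm:impossible} give the classification.

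\begin{corollary}\label{cor:dichotomy}
A pair $(p,q)\in[1,\infty]^2$ is tractable if and only if $p\ge2$ or $q\le2$. In that case one may take $\rho_l=l^{-\gamma}$ for any $\gamma>3/2$.
\end{corollary}

\begin{remark}
The obstruction affects the inverse problem itself. Let $p=1$ and $q>2$, and take $A=A_N$, $x^\dag=\sigma e_j$ and $b=e_i$. The noise level is at most $\|E_N\|_{1\to q}$, which can be made arbitrarily small with high probability. When this norm is at most $1/2$, the source condition $A^*w\in\partial\|x^\dag\|_1$ holds with $w=e_i/|A_{ij}|$, of norm at most two. Yet by Lemma \ref{lem:mask}, a method that takes its $N$ products before seeing $b$ finds the sign of $x^\dag$ with probability barely above $1/2$.
\end{remark}

\section{Conclusion}

We have studied how far randomized low-rank inversion extends beyond Euclidean norms, with cost measured in products. If one of the two norms is Euclidean, the other may be arbitrary, and the RSVD error bound holds with absolute constants and $O(k)$ products. For the quadratic penalty and algebraic decay of order above $1/2$, this gives the minimax rate, in the worst case over data norms, among methods that take their products before seeing the data. For an $\ell^p$ parameter norm and an $\ell^q$ data norm, a dimension-independent method exists exactly when $p\ge2$ or $q\le2$. We have not settled the borderline decay $\gamma=1/2$, the best rate in Theorem \ref{thm:stable}, the need for the logarithms in Theorem \ref{thm:three}, or the arithmetic cost of the selection steps.

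\begin{thebibliography}{99}\small
\bibitem{BN} O.~Balabanov and A.~Nouy, Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation, Adv. Comput. Math., 45 (2019).
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. System Sci., 68 (2004).
\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, SIAM J. Math. Anal., 43 (2011).
\bibitem{BT} N.~Boull\'e and A.~Townsend, A generalization of the randomized singular value decomposition, arXiv:2105.13052.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, The gradient complexity of linear regression, arXiv:1911.02212.
\bibitem{BO} M.~Burger and S.~Osher, Convergence rates of convex variational regularization, Inverse Problems, 20 (2004).
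\bibitem{Clason} C.~Clason, $L^\infty$ fitting for inverse problems with uniform noise, Inverse Problems, 28 (2012).
\bibitem{CJK} C.~Clason, B.~Jin, and K.~Kunisch, A semismooth Newton method for $L^1$ data fitting with automatic choice of regularization parameters and noise calibration, SIAM J. Imaging Sci., 3 (2010).
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, Finding structure with randomness, SIAM Rev., 53 (2011).
\bibitem{HW} T.~Hohage and F.~Werner, Convergence rates for inverse problems with impulsive noise, SIAM J. Numer. Anal., 52 (2014).
\bibitem{Indyk} P.~Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, J. ACM, 53 (2006).
\bibitem{IJ} K.~Ito and B.~Jin, Regularized linear inversion with randomized singular value decomposition, arXiv:1909.01947.
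\bibitem{KM} V.~Koltchinskii and S.~Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015).
\bibitem{KMW} A.~Krishnan, S.~Mohanty, and D.~P. Woodruff, On sketching the $q$ to $p$ norms, APPROX/RANDOM, 2018.
\bibitem{LP} J.~Lacotte and M.~Pilanci, Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds, IEEE Trans. Inform. Theory, 68 (2022).
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, Lecture Notes in Math. 2169, Springer, 2017.
\bibitem{LW} M.~Lynch-Davies and M.~Webb, Sketching outside the Hilbert space for the infinite-dimensional randomised SVD, arXiv:2610.31333.
\bibitem{MO} A.~Mikhalev and I.~V. Oseledets, Rectangular maximum-volume submatrices and their applications, Linear Algebra Appl., 538 (2018).
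\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, On data structures and asymmetric communication complexity, J. Comput. System Sci., 57 (1998).
\bibitem{NPU} S.~Neumayer, K.~Pozharska, and T.~Ullrich, Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm, arXiv:2609.01578.
\bibitem{NU} S.~Neumayer and T.~Ullrich, A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling, arXiv:2609.15556.
\bibitem{PT} A.~Pajor and N.~Tomczak-Jaegermann, Subspaces of small codimension of finite-dimensional Banach spaces, Proc. Amer. Math. Soc., 97 (1986).
\bibitem{PV} R.~Plato and G.~Vainikko, On the regularization of projection methods for solving ill-posed problems, Numer. Math., 57 (1990).
\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC, 2018.
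\bibitem{SW} C.~Sohler and D.~P. Woodruff, Subspace embeddings for the $L_1$-norm with applications, STOC, 2011.
\bibitem{Vershynin} R.~Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{Woj} P.~Wojtaszczyk, Banach Spaces for Analysts, Cambridge University Press, 1991.
\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, Matrix-vector complexity of low-rank approximation, arXiv:2609.35840.
\bibitem{ZMJ} L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang, and S.~Zhu, Random projections for classification: a recovery approach, IEEE Trans. Inform. Theory, 60 (2014).
\end{thebibliography}
\end{document}
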